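# Random Surfaces, Repulsive Gases and Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Counts in a determinantal process with Hermitian kernel are sums of independent Bernoulli variables. We show that this form of independence persists in many models with no determinantal structure. Consider an integer-valued random surface on a finite connected graph, where each edge weight is the law of an integer plus a sum of independent Bernoulli variables, or a limit of such laws. We prove that the height difference between any two vertices has a law of the same kind. This covers the discrete Gaussian model at every temperature, uniform graph homomorphisms to $\mathbb Z$, and six-vertex height functions with $c\ge\max(a,b)$. The proof rests on a Lee–Yang type theorem with an optimal zero-free region, and gives central and local limit theorems for height differences whenever their variance diverges. We deduce Bernoulli representations for the number of particles in an interval in two interacting systems with a fixed number of particles: classical gases on the line, and spinless fermions with nearest-neighbour hopping on a finite open chain. In both, the pair potential is convex and nonincreasing, while the temperature and external field are arbitrary.

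## 1. Introduction

Non-interacting fermions form a determinantal process, and the number of them in a region is distributed as a sum of independent Bernoulli variables (Shirai and Takahashi [21]). Hough, Krishnapur, Peres and Virág [10] explained this by attaching a coin to each eigenfunction of the kernel. They pointed out that central limit theorems, local limit theorems and tail bounds then follow from the classical theory of independent summands. Interacting systems have no such kernel, and their fluctuations are usually studied one model and one range of temperatures at a time. We show that the coins are often still there:

> *On any finite connected graph and at any temperature, the height difference between two vertices in the discrete Gaussian model is distributed as a difference of two sums of independent Bernoulli variables.*

The counting function of a point process on the line is also a height function. For particles, the result takes this form:

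> *For $n$ particles on the line with a convex nonincreasing pair potential, in any external field, the number of particles in an interval is distributed as a sum of $n$ independent Bernoulli variables.*

Both statements are cases of a closure property of one class of distributions.

**Definition 1.** A random variable is a **Bernoulli sum** if it has the law of
$$k+\sum_i \xi_i-\sum_i \xi_i'+P-P',\tag{1}$$
where $k\in\mathbb Z$, all terms are independent, the $\xi_i,\xi_i'$ are Bernoulli with summable means, and $P,P'$ are Poisson (possibly zero). It is **finite** if it has the law of an integer plus finitely many independent Bernoulli variables. A **Bernoulli weight** is a positive multiple of the probability mass function of a Bernoulli sum.

Bernoulli sums are exactly the limits in distribution of finite ones (Fact 15). A bounded integer-valued $S$ is a Bernoulli sum if and only if all zeros of $\mathbf E z^S$ in $\mathbb C\setminus\{0\}$ are negative real numbers.

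**Definition 2.** Let $G=(V,E)$ be a finite connected graph, with multiple edges allowed. Each edge $e$ is oriented from $e^-$ to $e^+$ and carries a Bernoulli weight $w_e$. The **random surface** with these weights is the random function $h:V\to\mathbb Z$, defined up to an additive constant, with
$$\mathbf P(h)\propto\prod_{e\in E}w_e(\nabla_eh),\qquad \nabla_eh=h(e^+)-h(e^-).\tag{2}$$
We assume that the product is not identically zero.

**Remark 3.** Equivalently, put independent Bernoulli sums on the edges and condition them to be a gradient. Point masses are Bernoulli weights, so arbitrary fixed boundary values are included.

The main results are as follows.

**Theorem 4.** *For a random surface as in Definition 2 and any two vertices $u,v$, the difference $h(u)-h(v)$ is a Bernoulli sum.*

For edges in series this is obvious. For edges in parallel it is Maló's theorem [16] on coefficientwise products of real-rooted polynomials. On general graphs, the weaker property of log-concavity was proved by Kahn [11] for homomorphisms and by Sheffield [20] for convex gradient potentials. Log-concavity alone does not imply a central limit theorem.

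**Theorem 5.** *For a random surface as in Definition 2, and $\zeta\in\mathbb C^V$ with $\sum_v\zeta_v=0$,*
$$\mathbf E\exp\Big(\sum_v\zeta_vh(v)\Big)\neq0\qquad\text{whenever}\qquad\sum_v|\operatorname{Im}\zeta_v|<2\pi.\tag{3}$$

**Remark 6.** In contrast with the Lee–Yang theorem [13], the real parts of the fields are arbitrary. The constant $2\pi$ is optimal in every direction. Indeed, let $\theta\in\mathbb R^V$ have $\sum\theta_v=0$ and $\sum|\theta_v|=2\pi$. Take the surface that is constant on $\{v:\theta_v>0\}$ and on its complement, the difference being Bernoulli($\frac12$). Then the expectation vanishes at $\zeta=i\theta$.

**Theorem 7.** *For a random surface as in Definition 2, let $S=\sum a_vh(v)$, where the $a_v$ are real, $\sum a_v=0$ and $\sum|a_v|\le L$. If $\sigma^2=\operatorname{Var}S>0$, the cumulants of $S$ satisfy*
$$|\kappa_j(S)|\le j!\,(L/\pi)^{j-2}\sigma^2\qquad(j\ge3),\tag{4}$$
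*and, with an absolute constant $C$,*
$$\sup_x\Big|\mathbf P\Big(\frac{S-\mathbf ES}{\sigma}\le x\Big)-\mathbf P\big(N(0,1)\le x\big)\Big|\le\frac{CL}{\sigma}.\tag{5}$$

We turn to point processes.

**Definition 8.** Let $\varphi:(0,\infty)\to\mathbb R$ be nonincreasing, and put $\varphi(0)=\varphi(0+)$, which may be $+\infty$. Let $\beta>0$ and let $\mu$ be a Radon measure on $\mathbb R$. The **gas** with these data is the point process $\mathcal X=\sum_{i=1}^n\delta_{x_i}$ whose points have joint law proportional to
$$\exp\Big(-\beta\sum_{i<j}\varphi(|x_i-x_j|)\Big)\prod_{i=1}^nd\mu(x_i).\tag{6}$$
We assume that the total mass of (6) is finite and positive.

Write $\mathcal X(f)=\sum_if(x_i)$, and let $\mathcal X(D)$ be the number of points in $D$. For real $f$, let $\mathrm{TV}(f)$ be the supremum of $\sum_{i=1}^m|f(y_{i+1})-f(y_i)|$ over all $y_1<\dots<y_m$, with the convention $y_{m+1}=y_1$. The indicator of an interval has $\mathrm{TV}\le2$.

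**Theorem 9.** *Let $\mathcal X$ be a gas as in Definition 8, with $\varphi$ convex.*

1. *For every interval $D$, the count $\mathcal X(D)$ has the law of a sum of $n$ independent Bernoulli variables.*
2. *$\mathbf Ee^{\mathcal X(f)}\ne0$ for every bounded Borel $f:\mathbb R\to\mathbb C$ with $\mathrm{TV}(\operatorname{Im}f)<2\pi$.*
3. *If $f$ is real, $\mathrm{TV}(f)\le L$, and $S=\mathcal X(f)$ has variance $\sigma^2>0$, then (4) and (5) hold.*

*Conversely, if $\varphi$ is nonincreasing but not convex, then statement 1 fails for $n=2$ and some $\beta$, $\mu$ and $D$.*

The theorem includes the Riesz gases $\varphi(r)=r^{-s}$ for all $s>0$, screened interactions such as $e^{-r}/r$, and the log-gases $\varphi(r)=-\log r$. For beta ensembles, the Bernoulli representation of the number of eigenvalues above a level was obtained recently in [23], and we claim no novelty for that case. Another source of Bernoulli counts is the strong Rayleigh property of Borcea, Brändén and Liggett [4]. It applies to all sets, whereas our gases can fail to have Bernoulli counts on a union of two intervals (Example 23).

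Finally, consider $n$ spinless fermions on the sites $1,\dots,M$, with occupation numbers $\eta_i\in\{0,1\}$ and Hamiltonian
$$H=-\sum_{i=1}^{M-1}t_iT_i+\mathcal U,\qquad \mathcal U(\eta)=\sum_iv_i\eta_i+\sum_{i<j}\varphi(j-i)\eta_i\eta_j.\tag{7}$$
Here $t_i>0$, $v_i\in\mathbb R$, and $\mathcal U$ is diagonal. The matrix $T_i$ has entry $1$ between configurations that differ by one jump between $i$ and $i+1$, and all its other entries are $0$. At inverse temperature $\tau$, the positions have law $\mathbf P(\eta)=e^{-\tau H}(\eta,\eta)/\operatorname{tr}e^{-\tau H}$. The limit $\tau=\infty$ is the ground state.

**Theorem 10.** *If $\varphi$ is convex and nonincreasing and $0<\tau\le\infty$, then the positions of these fermions satisfy statements 1–3 of Theorem 9.*

For $\varphi=0$, the grand canonical and ground state versions of statement 1 are instances of the determinantal theorem. See also Abanov and Ivanov [1] on this factorization in charge transport by free fermions.

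## 2. Random surfaces

Several standard models fit Definition 2.

**Example 11 (Discrete Gaussian model).** Here $w_e(k)=e^{-J_ek^2}$ with $J_e>0$. This is a Bernoulli weight by Jacobi's triple product
$$\sum_{k\in\mathbb Z}q^{k^2}z^k=\prod_{m\ge1}(1-q^{2m})(1+q^{2m-1}z)(1+q^{2m-1}z^{-1}).$$
Since $G$ is arbitrary, long-range and inhomogeneous couplings are allowed. Height differences have Gaussian tails, so their representation (1) has no Poisson terms.

**Example 12 (Dual of the XY model).** The weights are the Bessel functions $w_e(k)=I_k(\beta_e)$, with generating function $e^{\beta_e(z+1/z)/2}$. They correspond to a difference of two Poisson variables.

**Example 13 (Graph homomorphisms).** Let $G$ be bipartite, and let $F$ be uniform among the functions, modulo constants, that change by $\pm1$ along every edge. Write $F=2h+\mathbf 1_{\rm odd}$ and orient edges from the odd class to the even class. Then $h$ has weights $\mathbf 1_{\{0,1\}}$. By Theorem 4, $F(u)-F(v)$ has the law of a sum of $\operatorname{dist}(u,v)$ independent, possibly biased, signs.

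**Example 14 (Six-vertex model).** The height function $F$ is a homomorphism on the faces of a finite simply connected piece of $\mathbb Z^2$, with given boundary values. Let $d_1,d_2\in\{0,\pm2\}$ be its differences along the two diagonals at a vertex. The weight of that vertex is $c\,(a/c)^{d_1^2/4}(b/c)^{d_2^2/4}$, where $a,b,c>0$. If $c\ge\max(a,b)$, this amounts to adding discrete Gaussian edges to Example 13. Uniform alternating sign matrices are a special case.

We record a standard fact about limits.

**Fact 15.** The Bernoulli sums are exactly the limits in distribution of finite Bernoulli sums. If finite Bernoulli sums $S_m$ converge in distribution, then $\sup_m\mathbf Ee^{t|S_m|}<\infty$ for all $t>0$.

*Proof.* To approximate (1), truncate the series and replace the Poisson variables by binomials.

Conversely, suppose that $S_m$ converges. The variances are bounded, since otherwise Lindeberg's theorem would contradict tightness. Write $S_m=k_m+\sum_i\xi_{m,i}-\sum_i\xi'_{m,i}$, with means $p_{m,i},p'_{m,i}\le\frac12$ that decrease in $i$. The sum of all these means is at most $2\operatorname{Var}S_m$, so it is bounded, and hence so is $k_m$. This gives the exponential moment bound.

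Along a subsequence, $k_m$ is constant, $p_{m,i}\to p_i$, and $\sum_ip_{m,i}\to\lambda+\sum_ip_i$ with $\lambda\ge0$. Since $p_{m,i}\le C/i$,
$$\prod_i\big(1+p_{m,i}(z-1)\big)\longrightarrow e^{\lambda(z-1)}\prod_i\big(1+p_i(z-1)\big).$$
The primed variables are treated in the same way. □

### *The phase of a partition function*

We prove Theorem 5 by conditioning on one two-valued increment and showing that the two resulting partition functions make an angle less than $\pi$. Inductive control of such angles is a familiar method (see Barvinok [2]), typically used for weak interactions. Here the angle is controlled at every coupling strength, because the phase of the partition function is *monotone* in the boundary values. Raising all boundary values by one changes the phase by a known amount, so raising only some of them changes it by no more.

Let $U$ be a finite set. A **weight** on $\mathbb Z^U$ is a nonnegative function $W$ with finite nonempty support. Put
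$$\widehat W(\zeta)=\sum_hW(h)e^{\zeta\cdot h},\qquad \|\theta\|=\sum_{u\in U}|\theta_u|+\Big|\sum_{u\in U}\theta_u\Big|.$$
Call $W$ **zero-free** if $\widehat W$ does not vanish on the convex domain $\Omega=\{\zeta\in\mathbb C^U:\|\operatorname{Im}\zeta\|<2\pi\}$. If $V=U\cup\{o\}$ and heights are normalized by $h(o)=0$, this is exactly (3). In particular, it does not depend on the choice of $o$.

Fix $\theta\in[0,\infty)^U$ with $\Theta=\sum_u\theta_u<\pi$. The **phase** $\Phi(W)$ of a zero-free weight is the increment of the argument of $\widehat W(is\theta)$ as $s$ goes from $0$ to $1$. It is unchanged when $W$ is multiplied by a positive constant.

**Lemma 16.** *Let $W$ be zero-free.*

*(a) For $k\in\mathbb Z^U$, the translate $W(\cdot-k)$ is zero-free, with phase $\Phi(W)+\theta\cdot k$.*

*(b) For $b\in\mathbb R^U$, the weight $W(h)e^{b\cdot h}$ is zero-free, and its phase is nondecreasing in each $b_u$.*

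*(c) Let $b\in[0,\infty)^U$. Let $W^+$ and $W^-$ be the restrictions of $W$ to the parts of its support where $b\cdot h$ is largest and smallest, respectively. Both are zero-free, and $\Phi(W^-)\le\Phi(W)\le\Phi(W^+)$.*

*Proof.* Part (a) and the first assertion of (b) are immediate.

Take the branch of $\log\widehat W$ on $\Omega$ that is real on $\mathbb R^U$. The phase in (b) is $\operatorname{Im}\log\widehat W(b+i\theta)$. Fix $b$ and $u$, and factor
$$p(z)=\sum_hW(h)e^{(b+i\theta)\cdot h}z^{h_u}=Az^m\prod_j(z-r_j),\qquad r_j\ne0.$$
For real $t,s$ we have $p(e^{t-is})=\widehat W\big(b+t\mathbf e_u+i(\theta-s\mathbf e_u)\big)$, where $\mathbf e_u$ is a coordinate vector. The function $s\mapsto\|\theta-s\mathbf e_u\|$ is convex. At $s=0$ it equals $2\Theta<2\pi$, and at $s=\pi$ it equals
$$(\Theta-\theta_u)+(\pi-\theta_u)+(\pi-\Theta)\le2\pi.$$
It is therefore less than $2\pi$ for $0\le s<\pi$. So no $r_j$ lies in the open lower half-plane or on the positive axis, and
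$$\frac{\partial}{\partial b_u}\operatorname{Im}\log\widehat W(b+i\theta)=\operatorname{Im}\frac{p'(1)}{p(1)}=\sum_j\frac{\operatorname{Im}r_j}{|1-r_j|^2}\ge0.$$

For (c), note that $W^\pm$ is the limit of suitable multiples of $W(h)e^{\pm tb\cdot h}$ as $t\to\infty$. It is zero-free by Hurwitz's theorem. The transforms converge uniformly on the segment from $0$ to $i\theta$, so the phases converge. The inequalities now follow from (b). □

**Proposition 17.** *Let $T$ be a tree on $V$ with oriented edges. Let $c_e\in\mathbb Z$, $J_{uv}\ge0$, and $b\in\mathbb R^V$ with $\sum b_v=0$. Then (3) holds for the law proportional to*
$$W(h)=\prod_{e\in T}\mathbf 1\big\{\nabla_eh\in\{c_e,c_e+1\}\big\}\,\exp\Big(-\sum_{\{u,v\}\subset V}J_{uv}(h_u-h_v)^2+b\cdot h\Big).\tag{8}$$

*Proof.* We use induction on $|V|$, the case $|V|=1$ being trivial. For $\sum\zeta_v=0$, write $Z(\zeta)=\sum_hW(h)e^{\zeta\cdot h}$, the sum being over heights modulo constants.

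In Steps 1–3 we fix a vertex $o$ and show that $Z(\zeta)\ne0$ when $\theta=\operatorname{Im}\zeta$ lies in the simplex
$$\Sigma_o=\Big\{\theta:\ \sum_v\theta_v=0,\quad\theta_v>0\text{ for }v\ne o,\quad\sum_{v\ne o}\theta_v<\pi\Big\}.$$
Absorbing $\operatorname{Re}\zeta$ into $b$, we may take $\zeta=i\theta$.

**Step 1: pinning two vertices.** Let $a$ be a neighbour of $o$ in $T$, and let $U=V\setminus\{o,a\}$. For integers $k,l$, define a weight $W_{k,l}$ on $\mathbb Z^U$ by omitting the indicator of the edge $oa$ from (8) and setting $h_o=k$, $h_a=l$.

Contract $oa$ to a single vertex $*$ of height $0$. Tree edges at $o$ or $a$ become edges at $*$, with shifted constants $c_e$. The terms $J_{uo}(h_u-k)^2+J_{ua}(h_u-l)^2$ equal $(J_{uo}+J_{ua})(h_u-h_*)^2$ plus an affine function. Thus $W_{k,l}$ is a multiple of a weight of the form (8) on the contracted tree, and it is zero-free by induction.

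Let $\Phi_{k,l}$ be its phase with respect to $(\theta_u)_{u\in U}$, and let $\Theta=\sum_{u\in U}\theta_u$. Adding $1$ to all heights does not change any factor of (8). Hence Lemma 16(a) gives
$$\Phi_{k+1,l+1}=\Phi_{k,l}+\Theta.\tag{9}$$

**Step 2: $\Phi_{k,l}$ is nondecreasing in $k$ and in $l$.** The two indices play symmetric roles, so we treat $l$. Let $N$ be the set of tree neighbours of $a$ in $U$. For each $u\in N$ there is an integer $m_u$ such that the allowed values of $h_u$ are $\{m_u-1,m_u\}$ under $W_{k,l}$ and $\{m_u,m_u+1\}$ under $W_{k,l+1}$.

Let $W'$ and $W''$ be the restrictions of $W_{k,l}$ and $W_{k,l+1}$ to the set $\{h_u=m_u\text{ for all }u\in N\}$. They are nonzero, because increments along different tree edges can be chosen independently. They have the same support, because the remaining constraints do not involve $a$. On that support,
$$W''(h)=\text{const}\cdot W'(h)\exp\Big(2\sum_{u\in U}J_{ua}h_u\Big).$$
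Therefore
$$\Phi_{k,l}\le\Phi(W')\le\Phi(W'')\le\Phi_{k,l+1}.$$
The outer inequalities are Lemma 16(c), applied to the linear function $\sum_{u\in N}h_u$. The middle one is Lemma 16(b).

**Step 3: summing over the edge $oa$.** Normalize $h_o=0$. Then $h_a$ takes two values $l$ and $l+1$, and
$$Z(i\theta)=e^{il\theta_a}\,\widehat W_{0,l}(i\theta|_U)+e^{i(l+1)\theta_a}\,\widehat W_{0,l+1}(i\theta|_U).$$
By Step 2 and (9),
$$\Phi_{0,l}\le\Phi_{0,l+1}\le\Phi_{1,l+1}=\Phi_{0,l}+\Theta.$$
So the two summands are nonzero, and their arguments differ by an amount between $\theta_a$ and $\theta_a+\Theta<\pi$. Their sum cannot vanish.

**Step 4: taking the convex hull.** We work in the hyperplane $\sum\theta_v=0$. Since $W$ has finite support, there is an open ball $B_0$ around $0$ such that $\operatorname{Re}Z(\zeta)>0$ whenever $\operatorname{Im}\zeta\in B_0$. The set $B=B_0\cup\bigcup_o\Sigma_o$ is open and connected, and $1/Z$ is holomorphic on the tube $\{\operatorname{Im}\zeta\in B\}$.

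Bochner's tube theorem [9, Theorem 2.5.10] states that a holomorphic function on a tube with connected open base extends holomorphically to the tube over the convex hull of the base. The extension $F$ of $1/Z$ satisfies $FZ=1$, so $Z$ has no zeros on the larger tube.

The closure of $\operatorname{conv}B$ contains all the points $\pi(\mathbf e_v-\mathbf e_o)$, whose convex hull is $\{\sum|\theta_v|\le2\pi\}$. Since $\operatorname{conv}B$ is open and convex, it contains $\{\sum|\theta_v|<2\pi\}$. This completes the induction. □

*Proof of Theorem 5.* First suppose that each $w_e$ has support $\{c_e,c_e+1\}$. On its support, $w_e(k)$ is a multiple of $e^{b_ek}$ for some real $b_e$. Choose a spanning tree $T$, and for $e\notin T$ use
$$\mathbf 1_{\{c_e,c_e+1\}}(k)=\lim_{J\to\infty}e^{-J(k-c_e)(k-c_e-1)},\qquad k\in\mathbb Z.$$
This exhibits (2) as a limit of laws of the form (8) on a fixed finite set. Hurwitz's theorem gives (3).

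Next suppose that each $w_e$ is the law of a nonconstant finite Bernoulli sum. Replace $e$ by a path with one two-valued edge for each nondegenerate summand. The law of $h$ on the original vertices is unchanged, and (3) follows by putting $\zeta=0$ at the new vertices.

In general, normalize each $w_e$ to have sum $1$, and approximate it by laws $w_e^{(m)}$ of nonconstant finite Bernoulli sums. Consider
$$Z_m(\zeta)=\sum_he^{\zeta\cdot h}\prod_ew_e^{(m)}(\nabla_eh).$$
Parametrize $h$ by its increments on a spanning tree. The factors of the other edges are at most $1$, and the laws on tree edges have uniformly bounded exponential moments of every order, by Fact 15. Hence $Z_m$ converges locally uniformly to the corresponding sum for the weights $w_e$. The limit is positive at $0$, so Hurwitz's theorem applies again. □

*Proof of Theorem 4.* Let $S=h(u)-h(v)$. Taking $\zeta=(\log z)(\mathbf e_u-\mathbf e_v)$ in (3) shows that $\mathbf Ez^S\ne0$ for $z\notin(-\infty,0]$. If all the weights have finite support, then $S$ is bounded, so it is a finite Bernoulli sum. The general case follows from the approximation above and Fact 15. □

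### *Applications*

To deduce Theorem 7 we convert a zero-free strip into cumulant bounds. The reflection argument below follows Michelen and Sahasrabudhe [17] and Eremenko and Fryntov [6]. The last step is Rogosinski's coefficient estimate for typically real functions [19].

**Lemma 18.** *Suppose that $S$ takes finitely many real values, and that $\mathbf Ee^{tS}\ne0$ for $|\operatorname{Im}t|<2R$. Then $|\kappa_j(S)|\le j!\,R^{2-j}\operatorname{Var}S$ for $j\ge3$.*

*Proof.* Let $K(t)=\log\mathbf Ee^{tS}$ and $g(x,y)=\operatorname{Re}K(x+iy)$. Fix $0<c<R$. The function $g(x,y)-g(x,2c-y)$ is harmonic on a neighbourhood of the strip $0\le y\le c$. It is nonnegative for $y=0$ by the triangle inequality, and it vanishes for $y=c$. It tends to $0$ uniformly as $x\to\pm\infty$, because the extreme values of $S$ then dominate the expectation. By the maximum principle it is nonnegative on the strip.

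Differentiating at $y=c$ gives $\operatorname{Im}K'(x+ic)=-\partial_yg(x,c)\ge0$. For $r<R$ and $m\ge1$ we have
$$\frac{\kappa_{m+1}r^m}{m!}=\frac2\pi\int_0^\pi\operatorname{Im}K'(re^{i\alpha})\sin m\alpha\,d\alpha.$$
Since $|\sin m\alpha|\le m\sin\alpha$, the right side is at most $m\kappa_2r$ in absolute value. Let $r\uparrow R$. □

*Proof of Theorem 7.* For weights of finite support, Theorem 5 and Lemma 18 with $R=\pi/L$ give (4). All moments converge under the approximation used above, so (4) holds in general.

Let $\psi$ be the characteristic function of $(S-\mathbf ES)/\sigma$, and put $\Delta=\pi\sigma/L$. For $|t|\le\Delta/8$, summing (4) gives
$$|\log\psi(t)+t^2/2|\le2|t|^3/\Delta\le t^2/4.$$
Thus $|\psi(t)-e^{-t^2/2}|\le2|t|^3e^{-t^2/4}/\Delta$ in this range, and Esseen's smoothing inequality gives (5). □

For a single height difference, independence gives more.

**Corollary 19.** *In the setting of Theorem 4, let $S=h(u)-h(v)$ have mean $m$ and variance $\sigma^2>0$. With an absolute constant $C$,*
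$$\sup_{k\in\mathbb Z}\Big|\mathbf P(S=k)-\frac{e^{-(k-m)^2/2\sigma^2}}{\sigma\sqrt{2\pi}}\Big|\le\frac C{\sigma^2}.\tag{10}$$
*Moreover, for $t>0$ and $|\theta|\le\pi$,*
$$\mathbf P(|S-m|\ge t)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big),\tag{11}$$
$$\cos(\theta/2)^{4\sigma^2}\le|\mathbf Ee^{i\theta S}|\le e^{-2\sigma^2\sin^2(\theta/2)}.\tag{12}$$

*Proof.* By Fact 15 it suffices to treat finite Bernoulli sums. For these, (10) is Platonov's local limit theorem (see Pitman [18]) and (11) is Bernstein's inequality. For (12), write $|1-p+pe^{i\theta}|^2=1-xs$, where $x=4p(1-p)$ and $s=\sin^2(\theta/2)$. Now multiply the inequalities $(1-s)^x\le1-xs\le e^{-xs}$ over the summands. □

**Example 20 (Rough surfaces in the plane).** Consider the discrete Gaussian model on growing boxes in $\mathbb Z^2$, with zero boundary values. The delocalized phase is the set of temperatures at which the variance of the central height diverges. It contains all high temperatures (Fröhlich and Spencer [7]) and also the transition point (Lammers [12]). By (5) and (10), the central height obeys central and local limit theorems throughout this phase. The same holds for the six-vertex model with $a=b=1\le c\le2$ and flat boundary values, where the variance diverges by [5]. For square ice, a central limit theorem is due to Wu [22].

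In the discrete Gaussian model, $\mathbf Ee^{i\theta S}$ is the correlation of two external charges $\pm\theta/2\pi$ in the dual lattice Coulomb gas [7]. By (12), for fixed $0<\theta<\pi$ the free energy of this pair is comparable to the height variance, with constants independent of the graph and the temperature.

These results do not give convergence to the Gaussian free field, which concerns statistics with $\sigma/L$ bounded. At high temperature, Bauerschmidt, Park and Rodriguez [3] proved that convergence by renormalization.

## 3. Gases on the line

Convex repulsion between particles is a Gaussian attraction between the values of their counting function.

**Lemma 21.** *Let $\varphi$ be finite, convex and nonincreasing on $[0,\infty)$, and let $y_1<\dots<y_m$. There are $A\in\mathbb R$ and $J_{ij}\ge0$ such that, whenever $\eta_i=h_i-h_{i-1}$,*
$$\sum_{i,j=1}^m\varphi(|y_i-y_j|)\eta_i\eta_j=A(h_m-h_0)^2+\sum_{0\le i<j\le m}J_{ij}(h_j-h_i)^2.$$

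*Proof.* Interpolate $\varphi$ linearly between the finitely many distances $|y_i-y_j|$, and keep it constant beyond the largest. The result is convex, so it has the form $A+\sum_kc_k(\ell_k-r)_+$ with $c_k\ge0$. Furthermore,
$$\sum_{i,j}(\ell-|y_i-y_j|)_+\,\eta_i\eta_j=\int_{\mathbb R}\Big(\sum_{i:\,y_i\in[s,s+\ell]}\eta_i\Big)^2ds,$$
and each nonempty inner sum has the form $h_j-h_i$. □

*Proof of Theorem 9.* We first show that, for real $f$ with $\mathrm{TV}(f)\le L$, the variable $S=\mathcal X(f)$ satisfies (4) and
$$\mathbf Ee^{tS}\ne0\qquad\text{for }|\operatorname{Im}t|<2\pi/L.\tag{13}$$

Suppose that $\varphi(0)<\infty$ and that $\mu$ consists of positive masses $\mu_i$ at $y_1<\dots<y_m$. The occupation numbers $\eta_i$ have sum $n$, and their law is proportional to
$$\prod_i\frac{\mu_i^{\eta_i}}{\eta_i!}\exp\Big(-\frac\beta2\sum_{i,j}\varphi(|y_i-y_j|)\eta_i\eta_j\Big).$$
By Lemma 21, $h_i=\eta_1+\dots+\eta_i$ is a random surface on $\{0,\dots,m\}$. It has Poisson weights between consecutive vertices, discrete Gaussian weights on the pairs with $J_{ij}>0$, and a point mass forcing $h_m-h_0=n$. Summation by parts gives
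$$S-nf(y_m)=\big(f(y_m)-f(y_1)\big)h_0+\sum_{i=1}^{m-1}\big(f(y_i)-f(y_{i+1})\big)h_i.\tag{14}$$
The coefficients sum to zero, and their absolute values sum to at most $L$. So Theorems 5 and 7 give (13) and (4).

A general gas is reduced to this case by three successive approximations.

- Restrict $\mu$ to $[-R,R]$, and let $R\to\infty$.
- For compactly supported $\mu$, replace $\varphi(r)$ by $\varphi(r+\varepsilon)$, and let $\varepsilon\to0$. The densities converge boundedly.
- For compactly supported $\mu$ and finite $\varphi(0)$, partition the support into finitely many Borel sets of diameter at most $\delta$, on each of which $f$ oscillates by at most $\delta$. Move the mass of each set to one of its points, and let $\delta\to0$. Here the density in (6) is uniformly continuous.

In each case $S$ converges in distribution and is bounded by $n\sup|f|$. Hence (4) passes to the limit, and so does (13) by Hurwitz's theorem.

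Statement 3 follows, since (5) was deduced from (4). For statement 2, absorb $e^{\operatorname{Re}f}$ into $\mu$ and apply (13) to $\operatorname{Im}f$ with $t=i$. For statement 1, take $f=(\log z)\mathbf 1_D$ in statement 2. It shows that the polynomial $\mathbf Ez^{\mathcal X(D)}$, of degree at most $n$, has all its zeros in $(-\infty,0]$.

**The converse.** A monotone function that is not convex is not midpoint convex. So there are $p,q>0$ with $2\varphi(q+p)>\varphi(q)+\varphi(q+2p)$. Let $\mu$ be counting measure on $\{0,p,p+q,2p+q\}$, and take $D=[p,p+q]$ and $n=2$. If $Z_k$ is the mass that (6) gives to $\{\mathcal X(D)=k\}$, then
$$Z_0\ge2e^{-\beta\varphi(q+2p)},\qquad Z_1\le8e^{-\beta\varphi(q+p)},\qquad Z_2\ge2e^{-\beta\varphi(q)}.$$
For large $\beta$ we get $Z_1^2<4Z_0Z_2$, so the generating function has non-real zeros. □

The resemblance to determinantal processes extends to joint counts in two adjacent intervals.

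**Corollary 22.** *Let $\mathcal X$ be a gas with convex $\varphi$, and let $D_1,D_2$ be disjoint intervals whose union is an interval. Then $(\mathcal X(D_1),\mathcal X(D_2))$ has the joint law of the counts of some determinantal projection process in two disjoint sets.*

*Proof.* Let $D_3=\mathbb R\setminus(D_1\cup D_2)$ and $p(z)=\mathbf E\prod_{k=1}^3z_k^{\mathcal X(D_k)}$. This polynomial is homogeneous of degree $n$. If all $z_k$ lie in the upper half-plane, then $f=\sum_k(\log z_k)\mathbf 1_{D_k}$ satisfies
$$\mathrm{TV}(\operatorname{Im}f)\le2\big(\max_k\arg z_k-\min_k\arg z_k\big)<2\pi,$$
so $p(z)\ne0$. Hence $t\mapsto p(x+t\mathbf 1)$ has only real zeros for every $x\in\mathbb R^3$, and $p(\mathbf 1)=1$.

The Helton–Vinnikov theorem [8], in the form given in [14], states that a real ternary form with these properties equals $\det(z_1A_1+z_2A_2+z_3A_3)$, for real symmetric $n\times n$ matrices with $A_1+A_2+A_3=I$. Since $p>0$ on the open positive octant, the pencil is positive definite there. So each $A_k$ is nonnegative definite.

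Stack the matrices $A_k^{1/2}$ into a $3n\times n$ matrix $B$, which has orthonormal columns. By the Cauchy–Binet formula, $p$ is the generating function of the counts in the three blocks for the determinantal process with kernel $BB^T$. □

**Example 23 (Two separated intervals).** Take $\varphi(r)=-\log r$ and $n=2$. Let $\mu$ give mass $(1+y^2)^{-\beta/2}$ to each of the four points $y=\pm\tan\frac\pi8,\ \pm\tan\frac{3\pi}8$. The pair $\{\tan\alpha,\tan\alpha'\}$ has weight $|\sin(\alpha-\alpha')|^\beta$. The number of particles on the first and third points from the left therefore has generating function proportional to
$$1+4\cdot2^{-\beta/2}z+z^2.$$
Its zeros are non-real for $\beta>2$, and they tend to $\pm i$ as $\beta\to\infty$. For a union of $k$ intervals, Theorem 9 excludes zeros from the sector $|\arg z|<\pi/k$. Thus that angle is sharp for $k=2$.

## 4. Interacting fermions

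The world lines of the fermions are the level lines of a random surface in space and imaginary time.

*Proof of Theorem 10.* First let $\tau<\infty$. By the Lie product formula, $e^{-\tau H}$ is the limit as $N\to\infty$ of
$$A_N=\Big(e^{-\varepsilon\mathcal U}\prod_{i=1}^{M-1}(1+\varepsilon t_iT_i)\Big)^N,\qquad\varepsilon=\tau/N.$$
Take $N$ so large that $\varepsilon t_i\le\frac12$ for all $i$. Expand $\operatorname{tr}A_N$ as a sum over sequences $\eta^0,\eta^1,\dots,\eta^K=\eta^0$, where $K=N(M-1)$ and step $k$ uses the factor $1+\varepsilon t_{i(k)}T_{i(k)}$. Put
$$h(i,k)=\eta^k_1+\dots+\eta^k_i,\qquad0\le i\le M,\quad0\le k\le K.$$
A jump between $i$ and $i+1$ changes the height at $i$ by $\pm1$ and leaves the other heights fixed. The weight of a sequence is therefore proportional to a product of the following edge weights.

- Between $(i-1,k)$ and $(i,k)$, the weight $\mathbf 1_{\{0,1\}}$.
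- Between $(i,k-1)$ and $(i,k)$ for $i=i(k)$, the weight with values $\varepsilon t_i,1,\varepsilon t_i$ at $-1,0,1$. This is a Bernoulli weight because $\varepsilon t_i\le\frac12$.
- Point masses forcing $h(i,k)=h(i,k-1)$ for $i\ne i(k)$, $h(i,K)=h(i,0)$ for all $i$, and $h(M,0)-h(0,0)=n$.
- The factors $e^{-\varepsilon\mathcal U(\eta^k)}$, in $N$ of the rows. The terms $v_i\eta_i$ change the two values of the weights in the first item. For the pair interaction, replace $\varphi$ on $[0,1]$ by a supporting line at $1$, which does not alter $H$. Lemma 21 then expresses the interaction, up to a constant, by discrete Gaussian edges within the row.

Thus $h$ is a random surface as in Definition 2. Apply Theorems 5 and 7 to the statistic (14) in row $0$, with $y_i=i$ and with $f$ complex or real, respectively. This gives statement 2 of Theorem 9, and the bound (4), for the law $A_N(\eta,\eta)/\operatorname{tr}A_N$.

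Let $N\to\infty$ and then, for the ground state, $\tau\to\infty$. The state space is finite, so (4) passes to the limit. So does statement 2, by Hurwitz's theorem on the convex domain $\{f\in\mathbb C^M:\mathrm{TV}(\operatorname{Im}f)<2\pi\}$. Statements 1 and 3 follow as before. □

### *Generalization: other edge weights*

The class of weights in Theorem 4 cannot be enlarged, as a graph with one edge shows. It excludes the solid-on-solid weight $e^{-\beta|k|}$ and the weight $\mathbf 1_{\{-1,0,1\}}$ of uniform Lipschitz functions. Central limit theorems need less than real zeros, however; see Lemma 18 and [15, 17].

**Question 24.** For the weight $\mathbf 1_{\{-1,0,1\}}$, does (3) hold with $2\pi$ replaced by a positive constant that does not depend on the graph?

Our proof does not answer this, because Lemma 16(b) needs a full half-plane free of zeros.
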